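# The Relaxation Exponent of Glauber Dynamics in the SK Model below the AT Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glauber dynamics for the SK model mixes rapidly at fields $h=C\beta\sqrt{\log\beta}$ [1]. We determine how slow it becomes at smaller fields. For universal constants $\theta_0,C$, and throughout the range $\theta_0^2\le h^2/\beta^2\le\log\min(\beta^2,n)-C$, we prove the matching bounds
$$\log\frac1{\mathrm{gap}}\asymp\beta n\,e^{-3h^2/(2\beta^2)}$$
with probability at least $1-\exp(-cne^{-h^2/\beta^2})$. The implied constants are universal, so $\beta$ and $h$ may depend on $n$ arbitrarily. The slow-mixing bound holds for every reversible chain that changes at most $cne^{-h^2/\beta^2}$ spins per step. The opposite bound comes from the replica-pair comparison of [1], which therefore gives the correct order of the exponent in the glassy phase.

**Contents.** 1 Introduction · 2 Preliminaries · 3 The abstract well theorem · 4 Probabilistic estimates around the ground state · 5 Application: the two-spin SK model

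## 1 Introduction

### 1.1 Main result

Let $W$ be a symmetric $n\times n$ matrix with zero diagonal and independent $N(0,1/n)$ entries above it. Write $\theta=h/\beta$ and
$$H(x):=\tfrac12x^\top Wx+\theta\sum_ix_i,\qquad \mu(x)\propto e^{\beta H(x)},\qquad x\in\{\pm1\}^n.$$
Let $\mathcal L$ generate the heat-bath dynamics with rate one per site, and let $\mathrm{gap}_{\rm ct}(\mu)$ be its spectral gap. Set
$$p:=e^{-\theta^2/2},\qquad N:=np^2.$$
At large $\beta$, the AT line [9, 10] lies at $\beta p\asymp1$.

**Theorem 1.1 (Relaxation exponent).** *There are universal constants $\theta_0,N_0,c,C>0$ with the following property. Suppose $\theta\ge\theta_0$ and $N\ge N_0$. With probability at least $1-e^{-cN}$, simultaneously for all $\beta\ge C/p$:*

1. *The spectral gap satisfies*
$$\exp(-C\beta np^3)\le\mathrm{gap}_{\rm ct}(\mu)\le\exp(-c\beta np^3).$$
2. *The operator $-\mathcal L$ has at least $e^{cN}$ eigenvalues below $\exp(-c\beta np^3)$, and at most $e^{CN}$ eigenvalues below $1/3$.*
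3. *Every $\mu$-reversible Markov kernel that changes at most $cN$ spins per step has spectral gap at most $\exp(-c\beta np^3)$.*

For example, take $h=\alpha\beta\sqrt{\log\beta}$ with $0<\alpha<\sqrt2$ and fix $\beta\ge\beta_0(\alpha)$. Then, with probability tending to one,
$$\log\frac1{\mathrm{gap}_{\rm ct}(\mu)}\asymp n\,\beta^{1-3\alpha^2/2}.$$
This quantifies the failure of [1, Theorem 5.1] for every field constant in $(0,\sqrt2)$.

The proof also shows that the restrictions on $\beta p$ and $N$ are both needed.

**Proposition 1.2 (Ends of the range).** *On the event of Theorem 1.1, $\mathrm{gap}_{\rm ct}(\mu)\ge1/18$ for all $\beta\le c/p$. If instead $n\to\infty$ and $\theta>0$ is such that $N\to0$, then with probability tending to one this bound holds for all $\beta$.*

We do not identify the constant in the exponent. Fields $\theta<\theta_0$ and the transition windows $\beta p\asymp1$ and $N\asymp1$ are not resolved.

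**Earlier work.** Fast mixing in a strong field was proved in [2]. The field scale $\beta\sqrt{\log\beta}$ was reached in [1] and, with mixing time $O(n\log n)$, in [3]. Ben Arous and Jagannath [8] give sufficient conditions for an exponentially small gap in terms of overlaps.

The closest lower bound is due to Sellke [4]. He deduced exponentially slow mixing at zero field and large $\beta$ from the gapped states of [5, 6], and our final bottleneck step follows his. With a field, McKenna and Wu [7] compute the expected number of gapped states, and observe that their existence would imply slow mixing. None of these works determines how the exponent depends on the field.

### 1.2 Main abstract result

Only about $N$ spins differ between low-lying states, and their local fields are of order $p$. This suggests barriers of height $pN=np^3$. We construct them with the following statement.

**Theorem 1.3 (Informal version of Theorem 3.7).** *Suppose that a quadratic energy confines its near-maximizers to $O(N)$ flips from a reference state, has at least $N$ spins with bounded average field strength, and has controlled sparse submatrices. Add a Gaussian field and Gaussian couplings of small fixed strength. With high probability, the resulting energy has $e^{\Omega(N)}$ wells of radius and depth $\Omega(N)$.*

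The maximizer responds linearly to a small random field, and most of this response comes from long jumps. This forces the set of approximate local maxima to have large Gaussian width. Within so wide a set, we can select states whose weakly held spins are all stabilized by an independent part of the couplings.

To apply this when $N\ll n$, we need randomness in $W$ that leaves the location of the weakly held spins essentially intact. We obtain it by locating the ground state through noisy observations of $W$.

### 1.3 Organization

Section 2 collects notation and general inequalities. Section 3 proves the abstract theorem. Section 4 describes the local fields at the SK ground state. Section 5 proves Theorem 1.1 and Proposition 1.2.

## 2 Preliminaries

### 2.1 Fields and margins

Write $x^D$ for $x$ with the spins in $D$ reversed, $x_D$ for its restriction to $D$ extended by zero, and $d$ for Hamming distance. For a vector $w$, put $w(D):=\sum_{i\in D}w_i$. For a matrix $A$, let $A_D$ be its principal submatrix on $D$ and $\|A\|$ its operator norm.

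A *quadratic energy* $F$ is the sum of an affine function and $\frac12x^\top Ax$, where $A$ is symmetric with zero diagonal. Its *fields* are $\ell(x):=\nabla F(x)$ and its *margins* are $\lambda_i(x):=x_i\ell_i(x)$. Expanding gives
$$F(x)-F(x^D)=2\sum_{i\in D}\lambda_i(x)-2x_D^\top Ax_D=\sum_{i\in D}x_i\big[\ell_i(x)+\ell_i(x^D)\big],\tag{1}$$
$$\sum_{i\in D}|\ell_i(x)-\ell_i(x^B)|\le2|B\cup D|\,\|A_{B\cup D}\|.\tag{2}$$

### 2.2 A replica criterion with drift

Let $\mathcal E(f):=\sum_i\mathbb E_\mu\mathrm{Var}(f\mid X_{-i})$ be the Dirichlet form of $\mathcal L$. For $D\subseteq[n]$, let $\nu_D(z)\propto\exp(\beta z^\top W_Dz)$ on $\{\pm1\}^D$.

By [11], in the form of [1, Proposition 2.3], an Ising measure whose interaction matrix has spectral width $\rho<1$ has gap at least $1-\rho$. Hence
$$\beta\|W_D\|\le1/8\quad\Longrightarrow\quad\mathrm{gap}_{\rm ct}(\nu_D)\ge1/2.\tag{3}$$

The next lemma combines the pair comparison of [1, Lemma 3.3] with the Lyapunov method [12], which is also used in [3].

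**Lemma 2.1.** *Suppose $V\ge0$ and $\mathcal LV\le-V/2+v$ for some $v>0$. Put $\mathcal A:=\{V\le8v\}$. Then $-\mathcal L$ has at most $|\mathcal A|$ eigenvalues below $1/3$.*

*If, for some $\kappa\in(0,1]$, every nonempty disagreement set $D$ of two points of $\mathcal A$ has $\mathrm{gap}_{\rm ct}(\nu_D)\ge\kappa$, then $\mathrm{gap}_{\rm ct}(\mu)\ge\kappa/9$.*

*Proof.* Put $U=V+v$. Then $-\mathcal LU/U\ge\frac13-\frac43\mathbf 1_{\mathcal A}$. On each edge,
$$[U(x)-U(y)]\Big[\frac{f(x)^2}{U(x)}-\frac{f(y)^2}{U(y)}\Big]\le[f(x)-f(y)]^2.$$
Thus $\mu(-f^2\mathcal LU/U)\le\mathcal E(f)$, and
$$\mu(f^2)\le3\mathcal E(f)+4\mu(f^2\mathbf 1_{\mathcal A}).\tag{4}$$
Functions vanishing on $\mathcal A$ form a space of codimension $|\mathcal A|$, so the first claim follows.

Let $X,Y$ be independent samples from $\mu$, with disagreement set $D$. Given $X+Y$, the law of $X_D$ is $\nu_D$, and $\phi:=f(X)-f(Y)$ has mean zero by symmetry. Apply the Poincaré inequality for $\nu_D$, and then drop $X+Y$ from the conditioning:
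$$\mathbb E[\phi^2;\,X,Y\in\mathcal A]\le\frac1\kappa\sum_i\mathbb E\,\mathrm{Var}(\phi\mid X_{-i},Y_{-i})=\frac2\kappa\mathcal E(f).$$
Center $f$ on $\mathcal A$. The left side is then $2\mu(\mathcal A)\mu(f^2\mathbf 1_{\mathcal A})$. Since $\mu(V)\le2v$, we have $\mu(\mathcal A)\ge3/4$. Substituting in (4) finishes the proof. □

### 2.3 Gaussian facts

We use Gaussian concentration for Lipschitz functions and three standard facts. Here $M\ge1$.

* **(G1)** Among $e^M$ centered Gaussian variables of variance at most $v$, the largest modulus is at most $C\sqrt{vM}$, in expectation and with probability at least $1-e^{-M}$.
* **(G2)** Let $\Xi$ be a centered Gaussian symmetric matrix with $\mathrm{Var}(u^\top\Xi u)\le v$ for unit vectors $u$. Over any $e^M$ sets $D$ of size at most $M$, we have $\max_D\|\Xi_D\|\le C\sqrt{vM}$ with probability at least $1-e^{-M}$. This is (G1) applied to $1/4$-nets.
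* **(G3)** Suppose that, given a $\sigma$-field, $X$ is Gaussian with mean $\bar X$, and $\mathcal K$ is a closed convex set determined by that $\sigma$-field. Then $\mathbb P(\bar X\notin\mathcal K)\le2\,\mathbb P(X\notin\mathcal K)$. This follows by separating $\bar X$ from $\mathcal K$ with a hyperplane.

### 2.4 A one-sided discrepancy bound

The following is in the spirit of the discrepancy inequalities of Bollobás and Scott [13].

**Lemma 2.2.** *Let $J$ be a symmetric $k\times k$ matrix with zero diagonal. Suppose $\sum_{i,j}|J_{ij}|\ge k^2$ and $\|J\|\le\Gamma\sqrt k$, where $\Gamma\ge1$ and $k\ge C\Gamma^2$. Then some $B\subseteq[k]$ satisfies $\mathbf 1_B^\top J\mathbf 1_B\ge ck^{3/2}\Gamma^{-3}$.*

*Proof.* The function $f(u)=u^\top Ju$ is multilinear, so its maximum on $[0,1]^k$ is attained at a vertex. Let $X$ have independent Bernoulli($q$) entries, where $1/k\le q\le1/2$. Put $Y_j=q\mathbf 1\{(JX)_j>0\}$. Using $2t_+=|t|+t$, we get
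$$\mathbb Ef(X+Y)\ge q\,\mathbb E\|JX\|_1-3q^2k\|J\|.$$
Let $I$ be the set where $X$ differs from an independent copy. Symmetrization and the Khintchine, Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E|(JX)_j|\ge c\,\mathbb E\Big(\sum_{i\in I}J_{ij}^2\Big)^{1/2}\ge c\,\mathbb E\sum_{i\in I}\frac{|J_{ij}|}{\sqrt{|I|}}\ge c_1\sqrt{q/k}\sum_i|J_{ij}|.$$
Therefore $\mathbb Ef(X+Y)\ge k^{3/2}(c_1q^{3/2}-3\Gamma q^2)$. Take $q=(c_1/6\Gamma)^2$ and note that $(X+Y)/2\in[0,1]^k$. □

## 3 The abstract well theorem

### 3.1 The two certificates

In this section $N$ is an arbitrary large number. Fix a state $\sigma\in\{\pm1\}^n$, weights $w\in[0,\infty)^n$, and parameters $K\ge1$ and $\gamma\in(0,1)$. Put $L:=\log(1/\gamma)$ and
$$\mathcal C:=\{\sigma^B:w(B)\le3KN\},\qquad\mathcal D_k:=\{D:|D|\le k,\ w(D)\le N/\gamma\}.$$
An integer $k$ is *admissible* if $\gamma^3N\le k\le N$.

**Assumption 3.1 (Weight certificate).** *For all $u\ge1$, we have $\#\{i:w_i\le u\}\le Ku^2N$. Some set $U_0$ satisfies $|U_0|\ge N$ and $w(U_0)\le KN$.*

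**Assumption 3.2 (Background certificate).** *The quadratic energy $\Phi$, with matrix $A$ and fields $\ell$, satisfies:*

*(a) For all $B,D\subseteq[n]$,*
$$\sum_{i\in D}|\sigma_i\ell_i(\sigma^B)-w_i|\le\tfrac1{20}[w(B)+w(D)]+KN.$$

*(b) For admissible $k$ and $D\in\mathcal D_k$, we have $\|A_D\|\le L\sqrt{k/N}$.*

Let $g$ be a standard Gaussian vector. Let $G$ be an independent symmetric matrix with zero diagonal and independent $N(0,1)$ entries above it. We study
$$F(x):=\Phi(x)+a\langle g,x\rangle+aQ_G(x),\qquad Q_G(x):=\frac{(x-\sigma)^\top G(x-\sigma)}{2\sqrt N}.\tag{5}$$

Parameters are chosen in this order: $a\le a_0(K)\le1$, then $\gamma\le\gamma_0(K,a)$, then $N\ge N_0(K,a,\gamma)$. In this section $c,C$ may depend on $K,a$, and $C_K$ depends only on $K$. An event is *overwhelming* if it fails with probability at most $e^{-\delta N}$ for some $\delta=\delta(K,a,\gamma)>0$.

### 3.2 Counting and reductions

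For $u\ge1$, Assumption 3.1 gives $\sum_ie^{-w_i/u}\le C_Ku^2N$. A set with $w(D)\le u^3N$ has at most $(K+1)u^2N$ elements. The number of such sets is at most
$$e^{u^2N}\prod_i(1+e^{-w_i/u})\le e^{C_Ku^2N}.\tag{6}$$
In particular, $|\mathcal C|\le e^{C_KN}$ and $\|x-\sigma\|\le C_K\sqrt N$ on $\mathcal C$. Similarly, $\sum_Du^{-3|D|}e^{-w(D)/u}\le e^{C_KN/u}$. Taking $u=\gamma^{-4}$ gives
$$|\mathcal D_k|\le e^{C_KkL}\qquad\text{for admissible }k.\tag{7}$$

Sites with $w_i>N^2$ are never flipped in $\mathcal C$, and they belong to neither $U_0$ nor any set in $\mathcal D_k$. Freezing them at $\sigma_i$ preserves both certificates and does not affect the conclusion of Theorem 3.7. We may therefore assume $n\le KN^5$.

Write $aG=a'G^0+\gamma G^1$, with independent copies $G^0,G^1$ and $a'=\sqrt{a^2-\gamma^2}\ge a/2$. Then $F=F_g+\gamma Q_{G^1}$, where
$$F_g:=\Phi+a'Q_{G^0}+a\langle g,\cdot\rangle$$
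has matrix $A':=A+a'G^0/\sqrt N$.

Apply (G1) and (G2), using (6) at $u=1,2,4,\dots$ and using (7). With overwhelming probability, for all $D$,
$$N^{-1/2}|D|\,\|G^0_D\|\le C_K[w(D)+N],\qquad\sum_{i\in D}|g_i|\le C_K[w(D)+N],\tag{8}$$
and for all admissible $k$ and $D\in\mathcal D_k$,
$$\|A'_D\|\le2L\sqrt{k/N},\qquad\sum_{i\in D}|g_i|\le Ck\sqrt L.\tag{9}$$
The entries of $A'$ above the diagonal are independent, and each has modulus at least $a/(4\sqrt N)$ with probability at least $1/2$. A Chernoff bound of $e^{-ck^2}$ and (7) show that, with overwhelming probability, for all admissible $k$,
$$\sum_{i,j\in D}|A'_{ij}|\ge ck^2/\sqrt N\qquad(D\in\mathcal D_k,\ |D|=k).\tag{10}$$

Fix $G^0$ satisfying these bounds. Call $g$ *typical* if it satisfies its bounds in (8) and (9). In particular, $g=0$ is typical. By (2) and (8), we can choose $a_0(K)$ so that, for typical $g$, the fields of $F_g$ satisfy
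$$\sum_{i\in D}|\sigma_i\ell_i(\sigma^B)-w_i|\le\tfrac1{10}[w(B)+w(D)]+2KN\qquad\text{for all }B,D.\tag{11}$$
For the rest of this section, fields and margins refer to $F_g$.

### 3.3 Stable states have few small margins

Define the set of *stable states*
$$T(g):=\{y:F_g(x)\le F_g(y)+\gamma\,d(x,y)\text{ for all }x\}.$$
Their margins are at least $-\gamma/2$. As in Ekeland's principle [14], for every $x$, a maximizer $y$ of $F_g(\cdot)-\gamma d(\cdot,x)$ satisfies
$$y\in T(g),\qquad\gamma\,d(x,y)\le\max F_g-F_g(x).\tag{12}$$
The next lemma is a version of the classical pseudogap argument [15].

**Lemma 3.3.** *Let $g$ be typical. Then $T(g)\subseteq\mathcal C$. For $y\in T(g)$ and $\gamma\le u\le\gamma^{1/10}$,*
$$\{i:\lambda_i(y)\le u\}\in\mathcal D_k,\qquad k=\lceil u^2L^8N\rceil.$$

*Proof.* Write $y=\sigma^B$. On $B$ we have $\sigma_i\ell_i(y)\le\gamma/2$. Thus (11), with $D=B$, gives
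$$w(B)-\gamma|B|/2\le w(B)/5+2KN.$$
Since $|B|\le KN+w(B)$, it follows that $w(B)\le3KN$.

The integer $k$ is admissible. Let $U$ consist of at most $k$ sites with margin at most $u$. Then $|\ell_i(y)|\le1$ on $U$, so (11) gives $w(U)\le CN$. Hence $U\in\mathcal D_k$.

It remains to exclude $|U|=k$. In that case, by (9) and (10), Lemma 2.2 applies to a multiple of $(y_iA'_{ij}y_j)_{i,j\in U}$ with $\Gamma=CL$. It yields $I\subseteq U$ with
$$y_I^\top A'y_I\ge ck^{3/2}N^{-1/2}L^{-3}\ge ckuL.$$
By (1), $F_g(y^I)-F_g(y)\ge2ku(cL-1)>\gamma k$. This contradicts stability. □

### 3.4 The response comes from long jumps

Let $X(g)$ maximize $F_g$, and define the susceptibility $\chi:=\mathbb E\langle g,X(g)\rangle$.

**Lemma 3.4.** *We have $\chi\ge cN$.*

*Proof.* Let $x=X(0)\in\mathcal C$. By (11), the fields of $F_0$ at $x$ and at $x^{U_0}$ have $\ell^1$-norm at most $CN$ on $U_0$. By (1), $|x_{U_0}^\top A'x_{U_0}|\le CN$ as well.

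Put $B=\{i\in U_0:x_ig_i<-t\}$ and $q=\mathbb P(g_1<-t)$. Then (1) gives
$$F_0(x)+a\chi\ge\mathbb E\max F_g\ge\mathbb EF_g(x^B)\ge F_0(x)-CqN+2atqN.$$
Take $t$ to be a large constant. □

Let $\Omega_x$ be the polyhedron of vectors $g$ for which $x$ maximizes $F_g$. Let $\pi(x,y)$ be the Gaussian surface area of $\Omega_x\cap\Omega_y$, divided by $\|x-y\|$. On this face, the inward unit normal of $\Omega_x$ is $(x-y)/\|x-y\|$. By the divergence theorem, for every $\psi:\{\pm1\}^n\to\mathbb R^n$,
$$\mathbb E\langle g,\psi(X(g))\rangle=\sum_{\{x,y\}}\pi(x,y)\langle\psi(x)-\psi(y),x-y\rangle.\tag{13}$$
In particular, $\chi=\sum\pi(x,y)\|x-y\|^2$. That large avalanches dominate the SK susceptibility is predicted in [16]. We need the following form of this statement.

**Lemma 3.5 (Short jumps).**
$$\chi_{\rm short}:=\sum_{\{x,y\}:\,d(x,y)\le\gamma^{1/4}N}\pi(x,y)\|x-y\|^2\le\chi/4.$$

*Proof.* Set $u=6L\gamma^{1/8}$. At a point $g\in\Omega_x$, call $i$ *marked for $x$* if $\lambda_i(x)\le u$ or $x\notin\mathcal C$.

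Consider $g\in\Omega_x\cap\Omega_y$, where $y=x^D$ and $|D|\le\gamma^{1/4}N$. We claim that at least half of $D$ is marked for one of $x,y$. This is clear unless $x,y\in\mathcal C$. In that case $w(D)\le6KN$, so (9) gives $\|A'_D\|\le u/2$. Since $F_g(x)=F_g(y)$, identity (1) shows that the margins of $x$ on $D$ average at most $u/2$. They are nonnegative, and the claim follows.

On this face the unit normal $\mathbf n$ has $|\mathbf n_i|=2/\|x-y\|$ for $i\in D$. Writing $dS$ for Gaussian surface measure, we obtain
$$\chi_{\rm short}\le4\sum_x\sum_i\int_{\partial\Omega_x}|\mathbf n_i|\,\mathbf 1\{i\text{ marked for }x\}\,dS.$$
A line in direction $x_ie_i$ that meets $\Omega_x$ enters it once and never leaves. Along this line, $\lambda_i(x)$ increases at rate $a\le1$. Integration by parts shows that the standard normal density $\varphi$ satisfies
$$\varphi(s)\le\int_s^{s+u}(u^{-1}+|t|)\varphi(t)\,dt\qquad(s\in\mathbb R).$$
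Applying this at the entry point of each line gives
$$\chi_{\rm short}\le4\,\mathbb E\sum_i(u^{-1}+|g_i|)\,\mathbf 1\{\lambda_i(X(g))\le2u\ \text{ or }\ X(g)\notin\mathcal C\}.$$
Atypical $g$ contribute $o(1)$, because $n\le KN^5$. For typical $g$, Lemma 3.3 and (9) bound the sum by $C(uL^8+u^2L^9)N$. Lemma 3.4 completes the proof for small $\gamma$. □

For a set $T$ of states, let $\omega(T):=\mathbb E\max_{y\in T}\langle g',y-\sigma\rangle$ be its Gaussian width. The expectation is over a fresh standard Gaussian vector $g'$. The next proof generates near-maximizers by perturbing the disorder, as in the theory of multiple peaks [17].

**Lemma 3.6 (Width of the stable set).** *With probability at least $c\gamma^{3/4}$, the vector $g$ is typical and $\omega(T(g))\ge c\gamma^{3/4}N$.*

*Proof.* Put $\eta=\gamma^{3/4}$, $\rho=\sqrt{1-\eta^2}$, $\tilde g=\rho g+\eta g'$ and $\tilde X=X(\tilde g)$.

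We first show that $\tilde X$ is close to $T(g)$. The function
$$\Psi(z):=\max_{x\in\mathcal C}[F_0(x)+a\langle z,x-\sigma\rangle]$$
is $C\sqrt N$-Lipschitz. If $g$ and $\tilde g$ are typical, testing $\Psi(2\tilde g-g)$ at $\tilde X$ gives
$$\max F_g-F_g(\tilde X)\le\Psi(g)+\Psi(2\tilde g-g)-2\Psi(\tilde g).$$
The vector $2\tilde g-g$ is distributed as $\sqrt{5-4\rho}\,g$. By (G1), the right side has mean at most $C\eta^2N$. Concentration and (12) show that, with overwhelming probability, $\tilde X$ is within Euclidean distance $R:=C\gamma^{1/4}\sqrt N$ of $T(g)$.

Let $\Pi$ be Euclidean projection onto the convex hull of $T(g)$. Let $\psi(x)$ be the projection of $x-\Pi x$ onto the centered ball of radius $R$. Then $\psi$ is $1$-Lipschitz and bounded by $R$. Consequently,
$$\langle\psi(x)-\psi(y),x-y\rangle\le\begin{cases}\|x-y\|^2&\text{always},\\[2pt] 2R\|x-y\|\le\frac14\|x-y\|^2&\text{if }d(x,y)>\gamma^{1/4}N.\end{cases}$$
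Given $g$, apply the identity (13) in the variable $g'$. Its weights $\pi_g(x,y)$ are nonnegative, and a change of variables gives $\mathbb E\pi_g(x,y)=\eta\,\pi(x,y)$. By Lemma 3.5,
$$\mathbb E\langle g',\tilde X\rangle=\eta\chi,\qquad\mathbb E\langle g',\psi(\tilde X)\rangle\le\eta\chi/2.$$
With overwhelming probability, $\tilde X=\Pi\tilde X+\psi(\tilde X)$. Since $n\le KN^5$, we conclude that
$$\mathbb E\,\omega(T(g))\ge\mathbb E\langle g',\Pi\tilde X\rangle\ge\eta\chi/2-o(1)\ge c\eta N.$$
Finally, $\omega(T(g))\le CN$ for typical $g$, and $\omega(T(g))\le n$ always. The claim follows. □

### 3.5 Main theorem

**Theorem 3.7 (Well criterion).** *Suppose Assumptions 3.1 and 3.2 hold, with $0<a\le a_0(K)$, $\gamma\le\gamma_0(K,a)$ and $N\ge N_0(K,a,\gamma)$. Put $r=\lceil\gamma^3N\rceil$. There is $\delta=\delta(K,a,\gamma)>0$ such that the following holds with probability at least $1-e^{-\delta N}$. Some set $\mathcal Y\subseteq\mathcal C$ of at least $e^{\delta N}$ states, at mutual distances greater than $4r$, satisfies*
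$$F(y)-F(y^D)\ge\gamma^4N\qquad(y\in\mathcal Y,\ D\in\mathcal D_{2r},\ |D|\ge r).\tag{14}$$

*Proof.* **Step 1: a common set of small margins.** Fix $g$ as in Lemma 3.6. Partition $T(g)$ according to the set $U=\{i:\lambda_i(y)\le\gamma L\}$ and the signs $s=y_U$. By Lemma 3.3, $U\in\mathcal D_k$ with $k=\lceil\gamma^2L^{10}N\rceil$. There are therefore at most $e^{CkL}$ classes.

By concentration, $\omega(T(g))$ exceeds the largest width of a class by at most $C\sqrt{NkL}\le C\gamma L^6N$. Hence some class $T'$, with data $(U,s)$, has width $\omega\ge c\gamma^{3/4}N$.

**Step 2: selecting states.** Let
$$v:=|U|^{-1/2}\sum_{i\in U}s_i\,G^1_{i,U^c}.$$
This is a standard Gaussian vector supported on $U^c$. If $U$ is empty, take an independent standard Gaussian vector instead. Let $v^1,v^2,\dots$ be independent copies of $v$, and let $y^j$ maximize $\langle v+v^j,y-\sigma\rangle$ over $T'$.

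All states in $T'$ agree on $U$, so this maximum has mean $\sqrt2\,\omega$. Also, $v-v^j$ is independent of $y^j$, and $v^j$ is independent of $y^l$ for $l\ne j$. For each $j\neq l$, with overwhelming probability,
$$\langle v+v^j,y^j-\sigma\rangle\ge\tfrac54\omega,\qquad|\langle v-v^j,y^j-\sigma\rangle|\le\tfrac14\omega,\qquad|\langle v^j,y^l-\sigma\rangle|\le\tfrac14\omega,$$
and $v,v^j$ obey the vector bound in (9). It follows that
$$\langle v,y^j-\sigma\rangle\ge\omega/2,\qquad\langle v^j,y^j-y^l\rangle\ge\omega/4.\tag{15}$$
If $d(y^j,y^l)\le4r$, their disagreement set lies in $\mathcal D_{4r}$. The last inner product would then be at most $Cr\sqrt L<\omega/4$. Thus $d(y^j,y^l)>4r$.

**Step 3: the selected states are wells.** Condition on $v$ and all the $v^j$. Let $y=y^j$ and $D\in\mathcal D_{2r}$, with $|D|\ge r$. The conditional mean of $Q_{G^1}(x)$ is
$$(N|U|)^{-1/2}\langle s,x-\sigma\rangle\langle v,x-\sigma\rangle,$$
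or zero if $U$ is empty. Passing from $y$ to $y^D$ lowers $\langle s,x-\sigma\rangle$ by $2|D\cap U|$, and this factor always has modulus at most $2|U|$. By (15), the conditional mean of $Q_{G^1}(y)-Q_{G^1}(y^D)$ is at least
$$\frac{\omega}{\sqrt{Nk}}|D\cap U|-4\sum_{i\in D}|v_i|\ge3L|D\cap U|-Cr\sqrt L.$$
Here we used $\omega/\sqrt{Nk}\ge c\gamma^{-1/4}L^{-5}\ge3L$.

The conditional variance is at most $Cr$, since $\|y-\sigma\|\le C\sqrt N$. By (G1) and (7), with overwhelming probability the deviation from the mean is at most $Cr\sqrt L$ for all such $D$.

On the other hand, (1) and (9) give
$$F_g(y)-F_g(y^D)\ge2\gamma L|D\setminus U|-\gamma|D\cap U|-CL\gamma^{3/2}r.$$
Adding the two contributions,
$$F(y)-F(y^D)\ge2\gamma L|D|-C\gamma r\sqrt L\ge2\gamma^4N.$$
For small $\delta$, a union bound makes Steps 2 and 3 valid for all $j,l\le J:=\lceil e^{\delta N}\rceil$, with probability at least $1/2$.

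**Step 4: raising the probability.** Define
$$\Theta(g,G):=\max_{\mathcal Y}\min_{y,D}\,[F(y)-F(y^D)].$$
The maximum is over $J$-point subsets of $\mathcal C$ with mutual distances greater than $4r$, and the minimum is over the pairs in (14). This function is $C\sqrt N$-Lipschitz. We have shown that $\Theta\ge2\gamma^4N$ with probability at least $c\gamma^{3/4}$. By concentration, $\Theta\ge\gamma^4N$ with overwhelming probability. Decrease $\delta$ if necessary. ∎

## 4 Probabilistic estimates around the ground state

We return to the SK energy $H$, and constants are again universal. Let $\tau$ maximize $H$, and write $\lambda_i:=\lambda_i(\tau)\ge0$.

To cover very large fields in Proposition 1.2, put $\bar\theta:=\min(\theta,\sqrt{2\log n})$ and from now on define $p,N$ using $\bar\theta$. This changes nothing when $N\ge1$, and it preserves the condition $N\to0$. Assume $\bar\theta\ge\theta_0$. For a parameter $m$ with $\max(N,1)\le m\le n/(4\bar\theta^2)$, set
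$$M(s):=m+nps+\frac{ns^2}{\bar\theta^2},\qquad b:=\frac{m^{3/2}}{\sqrt n},\qquad\varepsilon:=10^{-3}.$$
Note that $M(us)\le u^2M(s)$ for $u\ge1$. In the main case $m=N$, we have $b=pN$.

**Lemma 4.1.** *With probability at least $1-Ce^{-m}$, we have $\|W\|\le3$, and the following hold for all $s>0$ and $D\subseteq[n]$.*

*(a) $\sum_ie^{-\lambda_i/s}\le CM(s)$.*

*(b) At most $e^{CM(s)}$ sets satisfy $\lambda(D)\le sM(s)$. Each has $|D|\le CM(s)$ and $\|W_D\|\le C\sqrt{M(s)/n}$.*

*(c) $|D|\,\|W_D\|\le\varepsilon\lambda(D)+Cb$.*

*(d) If $m=N$, some set $U_0$ has $|U_0|\ge N$ and $\lambda(U_0)\le CpN$.*

*Moreover, if $N\le1$ and $s\le1/\bar\theta$, then $\mathbb P(\min_i\lambda_i\le s)\le C(e^{-m}+nps)$.*

*Proof.* **First moment.** We use the common-mode representation of the margins, as in [7]. For fixed $x$, the variables $x_i(Wx)_i$ have the joint law of $\zeta_i+t$. Here $\zeta_i\sim N(0,1-2/n)$ and $t\sim N(0,1/n)$ are all independent. Let $\phi$ be the density of $\zeta_i$, and put
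$$\rho_t(u):=\phi(u-t-\theta)+\phi(u-t+\theta),\qquad Z_t:=\int_0^\infty\rho_t=1+\int_{\theta-t}^{\theta+t}\phi.$$
Summing over $x$, the expected number of local maxima with a given property is
$$\mathbb E_t\big[Z_t^n\,\mathbb P_t(\text{property})\big].\tag{16}$$
Under $\mathbb P_t$, the pairs $(x_i,\lambda_i(x))$ are i.i.d., and each margin has density $\rho_t/Z_t$ on $[0,\infty)$. Given these pairs, $W$ has its original law conditioned on the value of $Wx$.

If $|t|>1/\bar\theta$, then $Z_t\le1+t^2/4$. Indeed, $Z_t-1\le e^{-\bar\theta^2/8}$ for $t\le\bar\theta/2$, and $Z_t\le2$ always. Such $t$ contribute at most $2e^{-n/(4\bar\theta^2)}\le2e^{-m}$ to (16).

If $|t|\le1/\bar\theta$, then $|Z_t-1|\le Cp|t|$. These $t$ have total weight at most $\mathbb Ee^{Cnp|t|}\le2e^{C_0N}$. Moreover,
$$\rho_t\le Cp\ \text{ on }[0,1/\bar\theta],\qquad\int_0^s\rho_t\le C\Big(ps+\frac{s^2}{\bar\theta^2}\Big)\ \text{ for all }s>0.\tag{17}$$
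For the second bound, the integral is at most $Ce^{-\bar\theta^2/8}\le C\bar\theta^{-4}$ when $1/\bar\theta\le s\le\bar\theta/2$, and it never exceeds $2$.

The final assertion of the lemma now follows from (16) and (17). Also, $\mathbb P(\|W\|>3)\le Ce^{-cn}$. Since $\tau$ is a local maximum, it remains to show that, for $|t|\le1/\bar\theta$,
$$\mathbb P_t\big(\|W\|\le3\text{ and one of (a)–(d) fails at }x\big)\le Ce^{-(C_0+1)m}.$$

**(a)** Define $s_j$ by $M(s_j)=2^jm$ for $j\ge1$. By (17), the number of margins below $s_j$ is binomial with mean at most $C2^jm$. It exceeds $C'2^jm$ with probability at most $\exp(-(C_0+1)2^jm)$. Outside these events, $\#\{i:\lambda_i\le s\}\le CM(s)$ for all $s$. Summing over the intervals $[ls,(l+1)s]$ gives (a).

**(b)** The size and counting bounds follow from (a), as in (6). Put $r_i=x_i(Wx)_i$. For $i\ne j$,
$$\mathbb E[W_{ij}\mid Wx]=x_ix_j\Big[\frac{r_i+r_j}{n-2}-\frac{\sum_lr_l}{(n-1)(n-2)}\Big].$$
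If $\|Wx\|\le3\sqrt n$, this matrix has norm at most $C\sqrt{|D|/n}$ on $D$. The centered part satisfies (G2) with $v=2/n$. Apply (G2) at each $s_j$, with a sufficiently large constant.

**(c)** Take the least $s\ge C_1\sqrt{m/n}$ with $sM(s)\ge\lambda(D)$. Since $p\le\sqrt{m/n}$,
$$sM(s)\le\lambda(D)+3C_1^3b,\qquad\frac{M(s)}{ns^2}\le C_1^{-2}+C_1^{-1}+\bar\theta^{-2}.$$
For large $C_1$ and $\theta_0$, part (b) gives $|D|\|W_D\|\le\varepsilon sM(s)$.

**(d)** Here $\bar\theta=\theta$, so $\rho_t\ge cp$ on $[0,1/\theta]$. Given a constant $C_2$, take $\theta_0$ so large that $C_2p\le1/\theta$. The number of margins below $C_2p$ is binomial with mean at least $cC_2N$. For large $C_2$, it is less than $N$ with probability at most $e^{-(C_0+1)N}$. Choose $\lceil N\rceil$ of these sites. □

## 5 Application: the two-spin SK model

### 5.1 Lower bounds on the gap

Work on the event of Lemma 4.1, and define $V(\tau^B):=\lambda(B)$. Given $x=\tau^B$, let
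$$I:=\{i:|\ell_i(x)-\ell_i(\tau)|>\lambda_i/2\}.$$
By (2) and Lemma 4.1(c), $\lambda(I)\le4\varepsilon[\lambda(I)+\lambda(B)]+Cb$. Hence $\lambda(I)\le V(x)/2+Cb$.

An update at $i\notin I$ produces the spin $-\tau_i$ with probability at most $e^{-\beta\lambda_i}$. By Lemma 4.1(a),
$$\mathcal LV\le-V+\lambda(I)+\sum_i\lambda_ie^{-\beta\lambda_i}\le-V/2+v,$$
where $v=CsM(s)$ and $s=\max(1/\beta,\sqrt{m/n})$. We apply Lemma 2.1. Its disagreement sets satisfy $\lambda(D)\le16v$. Let $c_1$ be a small constant.

*Case $\beta\le c_1\sqrt{n/m}$.* Lemma 4.1(b) gives
$$\beta^2\|W_D\|^2\le C\beta^2M(1/\beta)/n\le C(c_1^2+c_1+\bar\theta^{-2})\le1/64.$$
By (3), $\mathrm{gap}_{\rm ct}(\mu)\ge1/18$.

*Case $\beta>c_1\sqrt{n/m}$.* Now $v\le Cb$. Lemma 4.1 gives $|\mathcal A|\le e^{Cm}$ and $|z^\top W_Dz|\le Cb$ for $z\in\{\pm1\}^D$. Comparing $\nu_D$ with the uniform measure gives $\kappa\ge e^{-C\beta b}$. Since $\beta b\ge c_1$, it follows that $\mathrm{gap}_{\rm ct}(\mu)\ge e^{-C\beta b}$.

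Taking $m=N$ proves the lower bound on the gap in Theorem 1.1(1), the upper bound on the eigenvalue count in Theorem 1.1(2), and the first claim of Proposition 1.2.

If $N\to0$, take $m=\log(1/N)\le\log n$. Then
$$\mathbb P\big(\min_i\lambda_i\le Cb\big)\le C\big(N+m^{3/2}\sqrt N\big)\to0.$$
Outside this event, $\mathcal A=\{\tau\}$ in the second case, so we may take $\kappa=1$. This completes the proof of Proposition 1.2.

### 5.2 A reference state from noisy observations

From now on $m=N\ge N_0$. Let $t_*$ be the least integer with $2^{t_*}p\ge\theta$, and put $\eta_t:=2^{t_*-t}p$. Note that $t_*\le C\theta^2$. Starting from $x^0=\mathbf 1$, define
$$Y^t:=\theta\mathbf 1+Wx^t+\eta_t\xi^t,\qquad x^{t+1}:=\mathrm{sign}(Y^t)\qquad(0\le t\le t_*),$$
where the $\xi^t$ are independent standard Gaussian vectors. Let $\mathcal F$ be generated by these observations. Set
$$\sigma:=x^{t_*+1},\qquad w_i:=|Y_i^{t_*}|/p.$$
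Conditioning on an iteration is a device of Bolthausen [18]. The added noise will preserve a constant fraction of the variance of $W$ in the directions orthogonal to $\sigma$.

**Lemma 5.1.** *For a universal $K$, with probability at least $1-Ce^{-N}$, Assumption 3.1 holds, $H/p$ satisfies Assumption 3.2(a), and*
$$\sum_{t\le t_*}\eta_t^{-2}\|x^t-\sigma\|^2\le Cn.\tag{18}$$

*Proof.* Fix $W$ as in Lemma 4.1. By part (a),
$$\mathbb E\exp\sum_i\Big(|\xi_i^t|-\frac{\varepsilon\lambda_i}{\eta_t}\Big)_+\le\prod_i\big(1+3e^{-\varepsilon\lambda_i/\eta_t}\big)\le e^{CM(\eta_t)}.$$
Also, $M(\eta_t)\ge2^{t_*-t}N$. By Markov's inequality, with probability at least $1-Ce^{-N}$,
$$\eta_t\sum_{i\in D}|\xi_i^t|\le\varepsilon\lambda(D)+C\eta_tM(\eta_t)\qquad\text{for all }t,D.$$
Write $x^t=\tau^{B_t}$. By (2) and Lemma 4.1(c),
$$\sum_{i\in D}|Y_i^t-\ell_i(\tau)|\le3\varepsilon\lambda(D)+2\varepsilon\lambda(B_t)+C\eta_tM(\eta_t).\tag{19}$$

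For $D=B_{t+1}$, the left side is at least $\lambda(B_{t+1})$. Initially, $\lambda(B_0)\le n(\theta+3)\le2\eta_0M(\eta_0)$. The quantity $\eta_tM(\eta_t)$ falls by a factor of at most $8$ per step. Induction therefore gives
$$\lambda(B_t)\le C\eta_tM(\eta_t)\qquad(t\le t_*+1).$$
By Lemma 4.1(b), $\|x^t-\sigma\|^2\le CM(\eta_t)$. Since
$$\sum_t\frac{M(\eta_t)}{\eta_t^2}=n\sum_t\Big(\frac{p^2}{\eta_t^2}+\frac p{\eta_t}+\frac1{\theta^2}\Big)\le Cn,$$
we obtain (18).

At $t=t_*$, the right side of (19) is at most $3\varepsilon\lambda(D)+CpN$. Thus
$$|p\,w(D)-\lambda(D)|\le3\varepsilon\lambda(D)+CpN.\tag{20}$$
The state $\sigma^B$ differs from $\tau$ only within $B\cup B_{t_*+1}$. Using (2) and Lemma 4.1(c) once more,
$$\sum_{i\in D}|\ell_i(\sigma^B)-Y_i^{t_*}|\le5\varepsilon[\lambda(D)+\lambda(B)]+CpN.$$
Together with (20), this gives Assumption 3.2(a).

Finally, let $D=\{i:w_i\le u\}$ with $u\ge1$. By Lemma 4.1(a) and (20),
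$$|D|\le CM(4pu)+\frac{\lambda(D)}{4pu}\le Cu^2N+\frac{|D|}2.$$
This is the counting bound in Assumption 3.1. Lemma 4.1(d) and (20) provide $U_0$. □

### 5.3 The conditional law of the couplings

Each $x^t$ is determined by earlier observations. Given $\mathcal F$, the matrix $W$ is therefore Gaussian. Its density on symmetric matrices with zero diagonal is proportional to $\exp(-\mathcal Q(W-\bar W)/2)$, where
$$\mathcal Q(A):=\frac n2\|A\|_F^2+\sum_t\eta_t^{-2}\|Ax^t\|^2.$$
The mean $\bar W$ is also the mode. With $\bar\xi^t:=\mathbb E[\xi^t\mid\mathcal F]$, the first-order condition reads
$$n\bar W_{ij}=\sum_t\eta_t^{-1}\big(\bar\xi_i^tx_j^t+\bar\xi_j^tx_i^t\big)\qquad(i\ne j).\tag{21}$$

**Lemma 5.2 (Sparse norms).** *For every sufficiently small fixed $\gamma$, the energy $H/p$ satisfies Assumption 3.2(b) with overwhelming probability.*

*Proof.* We must show that $\|W_D\|\le L\sqrt{k/n}$ on $\mathcal D_k$. These families are $\mathcal F$-measurable, and the conditional covariance of $W$ is dominated by its original covariance. When Assumption 3.1 holds, (7) and (G2) give, with overwhelming probability,
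$$\|(W-\bar W)_D\|\le C\sqrt{kL/n}.$$

It remains to bound $\bar W_D$. By (20), $\mathcal D_N$ is contained in
$$\{D:|D|\le N,\ \lambda(D)\le CpN/\gamma\}.$$
This family depends only on $W$. By Lemma 4.1(a) and the argument for (7), it has at most $e^{CNL}$ members. The noises are independent of $W$, so chi-square tail bounds give
$$\|\xi_D^t\|^2\le CNL\,\eta_t/p\qquad(t\le t_*,\ D\in\mathcal D_N)$$
with probability at least $1-Ce^{-N}$.

These constraints define a closed convex set determined by $\mathcal F$. By (G3), the $\bar\xi^t$ also satisfy them with probability at least $1-Ce^{-N}$. Then (21) gives
$$\|\bar W_D\|\le\frac{2\sqrt k}n\sum_t\frac{\|\bar\xi_D^t\|}{\eta_t}\le\frac{C\sqrt{kNL}}{np}=C\sqrt{kL/n}.$$
For small $\gamma$, the sum of the two bounds is at most $L\sqrt{k/n}$. □

**Lemma 5.3 (Independent Gaussian part).** *Let $a>0$ be a sufficiently small constant. On the event (18), after enlarging the probability space, we can write $W=W^0+Z$. Here $Z$ is the off-diagonal part of*
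$$a\Big[\frac pn(g\sigma^\top+\sigma g^\top)+\frac1{\sqrt n}PGP\Big],\qquad P:=I-\frac{\sigma\sigma^\top}n,$$
*and $(g,G)$ has the law in Section 3.1 and is independent of $(\mathcal F,W^0)$.*

*Proof.* Since $\|Ax^t\|\le\|A\sigma\|+\|A\|_F\|x^t-\sigma\|$, the bound (18) gives
$$\mathcal Q(A)\le C\big(n\|A\|_F^2+p^{-2}\|A\sigma\|^2\big).$$
Put $S=2\|g\|+\|G\|_F$. The matrix displayed in the lemma has Frobenius norm at most $aS/\sqrt n$, and hence so do $Z$ and the removed diagonal. Using $P\sigma=0$ and $n^{-1/2}\le p$, we get $\|Z\sigma\|\le2apS$. For small $a$, therefore,
$$\mathcal Q(Z)\le\|g\|^2+\sum_{i<j}G_{ij}^2\qquad\text{for all }g,G.$$
This says that the covariance of $Z$ is dominated by $\mathcal Q^{-1}$, the conditional covariance of $W$. Take $W^0$ to be Gaussian with mean $\bar W$ and the remaining covariance. □

### 5.4 Parameter choice and proof of Theorem 1.1

Take $K$ from Lemma 5.1. Choose $a$, and then $\gamma\le1/(17K)$, small enough for Theorem 3.7 and Lemmas 5.2 and 5.3. Choose $\theta_0$ and $N_0$ last. All of these are universal.

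**The background.** Given $\mathcal F$, Assumption 3.2 for the energy $H/p$ is a closed convex condition on $W$. By Lemmas 5.1 and 5.2, it holds with overwhelming probability. Since $W^0=\mathbb E[W\mid\mathcal F,W^0]$, fact (G3) shows that it also holds with overwhelming probability for
$$\Phi(x):=p^{-1}\Big[\tfrac12x^\top W^0x+\theta\sum_ix_i\Big].$$
Apply Theorem 3.7 conditionally on $(\mathcal F,W^0)$. It provides a set $\mathcal Y$ of wells for the energy $F$ in (5).

**Passing from $F$ to $H$.** Write $z=x-\sigma$. Up to a term independent of $x$,
$$\frac{H(x)}p-F(x)=-\frac{2a\,d(x,\sigma)}n\langle g,x\rangle+\frac a{2\sqrt N}\big[(Pz)^\top G(Pz)-z^\top Gz\big].$$
Note that $\|z-Pz\|=2d(x,\sigma)/\sqrt n$. When $d(x,\sigma)\le CN$, the right side is thus a centered Gaussian variable of variance at most $CN^2/n=Cp^2N$.

There are at most $e^{CN}$ states $y^D$ with $y\in\mathcal C$ and $D\in\mathcal D_{2r}$. By (G1), with overwhelming probability the error is at most $CpN$ on all of them. For large $\theta_0$, this is at most $\gamma^4N/4$. Hence (14) gives
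$$H(y)-H(y^D)\ge\tfrac12\gamma^4pN\qquad(y\in\mathcal Y,\ r\le|D|\le2r),\tag{22}$$
provided $w(D)\le N/\gamma$.

To remove this proviso, use (1) and Assumption 3.2(a) for $H/p$:
$$w(B)-2KN\le\frac{H(\sigma)-H(\sigma^B)}p\le3w(B)+2KN.\tag{23}$$
If $y\in\mathcal C$ and $w(D)>N/\gamma$, this gives $H(y)-H(y^D)\ge(\gamma^{-1}-16K)pN\ge pN$. So (22) holds for every $D$ with $r\le|D|\le2r$.

**The bottlenecks.** For $y\in\mathcal Y$, (23) also gives
$$\sum_xe^{[H(x)-H(y)]/p}\le e^{13KN}\prod_i(1+e^{-w_i})\le e^{CN}.$$
Let $\mathcal S_y:=\{x:r\le d(x,y)\le2r\}$. Combining the last bound with (22), whenever $\beta p$ exceeds a large constant,
$$\frac{\mu(\mathcal S_y)}{\mu(y)}\le\exp\Big(CN-\tfrac12(\beta p-1)\gamma^4N\Big)\le e^{-c\beta pN}.\tag{24}$$

Let $f_y$ be the indicator of $\{x:d(x,y)<r\}$. These balls are more than $2r$ apart, so the $f_y$ are orthogonal both in $L^2(\mu)$ and for the Dirichlet form. A state at distance $r$ from $y$ has $r$ neighbors in the ball. The conductance of each such edge is at most the mass of that state. Therefore
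$$\frac{\mathcal E(f_y)}{\mu(f_y^2)}\le\frac{r\,\mu(\mathcal S_y)}{\mu(y)}\le e^{-c'\beta pN}.$$
By the min–max principle, $-\mathcal L$ has at least $|\mathcal Y|\ge e^{\delta N}\ge2$ eigenvalues of at most this size. Since $pN=np^3$, this and Section 5.1 prove parts 1 and 2.

For part 3, let $\mathsf P$ be a reversible kernel that changes at most $r$ spins per step. The $f_y$ are again orthogonal for its Dirichlet form. Every move into the ball around $y$ from outside starts in $\mathcal S_y$, so $\langle f_y,(I-\mathsf P)f_y\rangle_\mu\le\mu(\mathcal S_y)$. The claim follows from (24) and the min–max principle.

None of the events used depends on $\beta$, so the conclusions hold simultaneously for all $\beta\ge C/p$. ∎
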